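# Tree-Like Justification Systems Need Not Be Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Justification theory defines the semantics of non-monotonic logics in terms of explanations. A justification system is *consistent* if the best explanations of a fact and of its negation have opposite values. Marynissen and Bogaerts (2022) claimed that a tree-like system is consistent whenever its rules are complementary and its branch evaluation respects negation. We show that this claim is false in ZFC, already for two defined facts and three rules. We then prove it under the additional hypothesis that the true infinite branches are described by a parity condition. This proof is short and self-contained, and it covers the four standard semantics of logic programs over any fact space. Using Martin's determinacy theorem, we relax "parity" to "Borel".

## 1 Introduction

Justification theory [1, 2] describes the semantics of rule-based formalisms through *justifications*: trees or graphs that record which rules are used to derive a fact. A *branch evaluation* assigns a value to each path through a justification. A justification is as good as its worst branch, and a fact is as well supported as its best justification. Different branch evaluations yield, among others, the supported, Kripke-Kleene, stable and well-founded semantics of logic programs.

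These definitions treat a fact $x$ and its negation ${\sim}x$ separately. The *consistency problem* asks when the two nevertheless receive opposite values. The closest earlier work is the following.

- Denecker [1] proved tree-like consistency for the completion, stable and well-founded evaluations.
- Marynissen et al. [10] proved graph-like consistency for the four standard evaluations, and found an evaluation for which it fails.
- Marynissen et al. [8] identified justifications with strategies in a two-player game, and derived sufficient conditions for consistency over finite fact spaces.
- Marynissen and Bogaerts [7, Theorem 3.2] stated that every complementary tree-like system whose evaluation respects negation is consistent.

This paper grew out of a search for a simpler proof of the last statement. **No proof at full strength is possible, because the statement is false.** It amounts to the determinacy of arbitrary infinite games, which contradicts the axiom of choice [4]. We give a direct counterexample and locate the faulty step in [7]. We know of no earlier report of this error.

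We also prove two narrower statements, each of which keeps both original hypotheses and adds a third. The first concerns *parity* evaluations, which include the four standard ones, and is proved from scratch. The second concerns the larger class of *Borel* evaluations. Its difficulty lies in Martin's theorem [6], which we cite. We show that this second statement in turn implies the determinacy of Borel games.

The game-theoretic ideas are not new. The counterexample adapts the folklore strategy-stealing argument for the ultrafilter game. The translation of justifications into strategies comes from [8, Section 5]. Determinacy of parity games is classical (see, e.g., [3]), and our induction on colours follows McNaughton [11] and Zielonka [12].

Section 2 fixes the definitions and Section 3 states the results. Section 4 contains the counterexample. Section 5 develops the tools for the positive results, which are proved in Section 6. Section 7 concludes.

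## 2 Preliminaries

We use the setting of [7] and work in ZFC. The axiom of choice is also used in [7], for instance in Lemma 4.2 and Corollary 4.4.

A *fact space* is a set $\mathbb F$ that contains the truth values $\mathbf f<\mathbf u<\mathbf t$. It carries an involution ${\sim}$ that swaps $\mathbf t$ and $\mathbf f$ and has $\mathbf u$ as its only fixed point. We apply ${\sim}$ to sets and sequences elementwise.

**Definition 2.1.** A *justification frame* $\mathbb{JF}$ specifies a set $\mathbb F_d={\sim}\mathbb F_d\subseteq\mathbb F\setminus\{\mathbf t,\mathbf f,\mathbf u\}$ of *defined* facts. For each $x\in\mathbb F_d$ it also specifies a non-empty set $\mathbb{JF}(x)$ of non-empty subsets of $\mathbb F$, the *cases* of $x$. A case $A$ of $x$ is written as a *rule* $x\leftarrow A$. Facts outside $\mathbb F_d$ are *open*.

A *selection function* for $x$ is a map $s$ on $\mathbb{JF}(x)$ with $s(A)\in A$ for every case $A$. Its image is denoted $\operatorname{Im}(s)$.

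**Definition 2.2.** A frame is *complementary* if every $x\in\mathbb F_d$ satisfies two conditions.

- **(C1)** For each selection function $s$ for $x$, some case of ${\sim}x$ is contained in ${\sim}\operatorname{Im}(s)$.
- **(C2)** Each case of $x$ contains ${\sim}\operatorname{Im}(s)$ for some selection function $s$ for ${\sim}x$.

**Definition 2.3.** A *justification for* $x\in\mathbb F_d$ is a rooted tree labelled with facts, whose root has label $x$. Nodes with an open label are leaves. If a node has a defined label $y$, the labels of its children form a case of $y$.

These are the locally complete tree-like justifications rooted in $x$ of [7].

**Definition 2.4.** A *branch* is a sequence $x_0\to x_1\to\cdots$ of facts that is either infinite with all entries defined, or finite with exactly its last entry open. For a justification $J$, the set $B(J)$ consists of the label sequences of the maximal paths from the root.

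A *branch evaluation* $\mathcal B$ maps branches to facts. It *respects negation* if $\mathcal B({\sim}\mathbf b)={\sim}\mathcal B(\mathbf b)$ for all $\mathbf b$. A *justification system* is a frame together with a branch evaluation.

**Definition 2.5.** An *interpretation* is a map $I:\mathbb F\to\{\mathbf f,\mathbf u,\mathbf t\}$ that commutes with ${\sim}$ and fixes the truth values. The *supported value* of $x\in\mathbb F_d$ is
$$\operatorname{SV}(x,I)=\max_J\ \min_{\mathbf b\in B(J)} I(\mathcal B(\mathbf b)),$$
where $J$ ranges over the justifications for $x$.

We take branches from the root, as does the proof of [7, Proposition 5.4]. Also counting branches from other nodes labelled $x$ could only lower supported values, so it would not affect our counterexample.

## 3 The Consistency Problem

**Definition 3.1.** A justification system is *consistent* if $\operatorname{SV}({\sim}x,I)={\sim}\operatorname{SV}(x,I)$ for all $x\in\mathbb F_d$ and all interpretations $I$.

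Our first result refutes [7, Theorem 3.2].

**Theorem 3.2 (Counterexample).** *There is a complementary justification system with $\mathbb F_d=\{p,{\sim}p\}$ whose evaluation respects negation and in which $\operatorname{SV}(p,I)=\operatorname{SV}({\sim}p,I)=\mathbf f$ for every $I$. In particular, this system is not consistent.*

The missing hypothesis concerns infinite branches. We write
$$W_I=\{\mathbf b\mid I(\mathcal B(\mathbf b))=\mathbf t\}$$
for the set of branches that are true under $I$. A *history* is a finite non-empty sequence of defined facts.

**Definition 3.3.** A justification system is

- a *parity system* if for each $I$ there is a map $c$ from histories to a finite set of natural numbers, called *colours*, such that an infinite branch lies in $W_I$ exactly when the largest colour occurring infinitely often on its prefixes is even;
- a *Borel system* if for each $I$ the infinite branches in $W_I$ form a Borel subset of $\mathbb F_d^{\mathbb N}$, taken as a product of discrete spaces.

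Neither condition restricts the size of the frame or the values of finite branches. Parity systems are Borel, since the sequences on which a given colour occurs infinitely often form a $G_\delta$ set.

**Example 3.4.** The four standard evaluations [8, Definitions 2.8 and 2.13] give parity systems on every frame. The last two use a sign on defined facts, with $x$ and ${\sim}x$ of opposite sign. The table gives the value of an infinite branch $x_0\to x_1\to\cdots$ and the histories of colour 0. All other histories have colour 1.

| Evaluation | Value of an infinite branch | $x_0\to\dots\to x_n$ has colour 0 when |
|---|---|---|
| supported | $x_1$ | $n\ge1$ and $I(x_1)=\mathbf t$ |
| Kripke-Kleene | $\mathbf u$ | never |
| well-founded | $\mathbf t$ if eventually negative, $\mathbf f$ if eventually positive, otherwise $\mathbf u$ | $x_n$ is negative |
| stable | the first fact $y$ whose sign differs from that of $x_0$, or the well-founded value if there is none | $y$ has occurred and $I(y)=\mathbf t$, or all of $x_0,\dots,x_n$ are negative |

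**Theorem 3.5 (Corrected theorem).** *A complementary justification system whose evaluation respects negation is consistent if (a) it is a parity system or, more generally, (b) it is a Borel system.*

## 4 Constructing a Counterexample

*Proof of Theorem 3.2.* Let $\mathbb F=\{\mathbf t,\mathbf f,\mathbf u,p,{\sim}p\}$ and take the rules
$$p\leftarrow\{p\},\qquad p\leftarrow\{{\sim}p\},\qquad {\sim}p\leftarrow\{p,{\sim}p\}.$$
The only selection function for $p$ has image $\{p,{\sim}p\}$. The two selection functions for ${\sim}p$ have images $\{p\}$ and $\{{\sim}p\}$. So, for both defined facts $x$, the cases of ${\sim}x$ are exactly the sets ${\sim}\operatorname{Im}(s)$ with $s$ a selection function for $x$. This gives (C1) and (C2).

Fix a non-principal ultrafilter $\mathcal U$ on $\mathbb N$. It contains exactly one of any two complementary subsets of $\mathbb N$, and any two of its members have infinite intersection. For an infinite branch $\mathbf b=x_0\to x_1\to\cdots$, put $P(\mathbf b)=\{n\mid x_n=p\}$ and
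$$\mathcal B(\mathbf b)=\begin{cases}
\mathbf t&\text{if $P(\mathbf b)$ is finite,}\\
\mathbf f&\text{if $P(\mathbf b)$ is cofinite,}\\
\mathbf t&\text{if $P(\mathbf b)$ is neither, and $P(\mathbf b)\in\mathcal U$,}\\
\mathbf f&\text{if $P(\mathbf b)$ is neither, and $P(\mathbf b)\notin\mathcal U$.}
\end{cases}$$
Map all finite branches to $\mathbf u$. Since $P({\sim}\mathbf b)=\mathbb N\setminus P(\mathbf b)$, this evaluation respects negation.

Let $J$ be a justification for $p$ or for ${\sim}p$. All its branches are infinite. Suppose that none of them has value $\mathbf f$. Then:

1. Every node labelled ${\sim}p$ has a child labelled $p$ and a child labelled ${\sim}p$, by the only rule for ${\sim}p$.
2. Every node labelled $p$ has a descendant labelled ${\sim}p$. Otherwise a branch $\mathbf b$ through that node would have $P(\mathbf b)$ cofinite.

Take two copies of a path from the root to a node labelled ${\sim}p$. We extend them in rounds, so that after each round they have equal length and both end in a node labelled ${\sim}p$. In a round, one path steps to a child labelled $p$ and continues to a descendant labelled ${\sim}p$. The other path takes the same number of steps, using only nodes labelled ${\sim}p$. The two paths exchange roles after every round.

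In the limit we obtain $\mathbf b,\mathbf b'\in B(J)$. Each contains both $p$ and ${\sim}p$ infinitely often, and neither has value $\mathbf f$. Hence $P(\mathbf b)$ and $P(\mathbf b')$ both belong to $\mathcal U$. But beyond the initial path, the two branches never have $p$ at the same index. So $P(\mathbf b)\cap P(\mathbf b')$ is finite, a contradiction.

Thus every justification for $p$ or ${\sim}p$ has a branch of value $\mathbf f$, and both supported values are $\mathbf f$. ∎

**Remark 4.1 (The faulty step).** In [7], a set $S$ of branches starting in $x$ is called a *branch selection* if it meets $B(J)$ for every justification $J$ for $x$. Theorem 4.5 there asserts that, in a complementary frame, some justification $K$ for ${\sim}x$ then satisfies $B(K)\subseteq{\sim}S$. The proof forms the tree of finite prefixes of members of ${\sim}S$, and treats every maximal path of this tree as a member of ${\sim}S$. However, an infinite path can have each of its prefixes extendable to a member of ${\sim}S$ without being a member itself.

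For a concrete instance, use the frame above and let $S$ consist of the branches that start in ${\sim}p$ and contain $p$. This is a branch selection, and after a step from ${\sim}p$ to ${\sim}p$ the set of continuations is again $S$. The construction may therefore choose $p\leftarrow\{p\}$ forever. It then produces the branch $p\to p\to\cdots$, which is not in ${\sim}S$.

More careful choices cannot repair the assertion in general. In our counterexample, the branches of value $\mathbf f$ that start in $p$ form a branch selection for which no suitable $K$ exists.

## 5 Constructing a Strategy

Throughout this section, the frame is complementary. We first restate consistency in terms of a game, and then solve that game for parity conditions. Player 0 argues for a fact and player 1 argues against it. Their *moves* at $x\in\mathbb F_d$ are
$$M_0(x)=\mathbb{JF}(x),\qquad M_1(x)=\{{\sim}A\mid A\in\mathbb{JF}({\sim}x)\}.$$
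The next lemma isolates the two valid local steps behind [7, Lemma 5.1 and Corollary 4.4].

**Lemma 5.1.** *Let $x\in\mathbb F_d$.*

1. *Every member of $M_0(x)$ meets every member of $M_1(x)$.*
2. *For each $S\subseteq\mathbb F$, some member of $M_0(x)$ is contained in $S$ or some member of $M_1(x)$ is disjoint from $S$.*

*Proof.* (1) Let $A\in\mathbb{JF}(x)$ and $A'\in\mathbb{JF}({\sim}x)$. For the function $s$ that (C2) provides for $A$, we have ${\sim}s(A')\in A\cap{\sim}A'$.

(2) If no case of $x$ is contained in $S$, choose $s(A)\in A\setminus S$ for every case $A$. By (C1), some member of $M_1(x)$ is contained in $\operatorname{Im}(s)$, and is therefore disjoint from $S$. ∎

**Definition 5.2.** A *strategy* $\sigma$ for player $i$ assigns to each history $h=x_0\to\dots\to x_n$ a move $\sigma(h)\in M_i(x_n)$. A *$\sigma$-branch from $h$* is a branch that begins with $h$ and satisfies $x_{k+1}\in\sigma(x_0\to\dots\to x_k)$ whenever $k\ge n$ and $x_k$ is a defined fact.

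A player *forces* a set $W$ of branches from $h$ if that player has a strategy $\sigma$ such that all $\sigma$-branches from $h$ lie in $W$. The set $W$ is *determined at $h$* if, from $h$, player 0 forces $W$ or player 1 forces its complement.

Moves are non-empty, so any finite continuation of $h$ that obeys $\sigma$ extends to a $\sigma$-branch from $h$.

**Proposition 5.3.** *A complementary system whose evaluation respects negation is consistent if and only if $W_I$ is determined at $x$ for all $I$ and all $x\in\mathbb F_d$.*

*Proof.* Let $\sigma$ be a strategy for player 0. Build a tree with root $x$ in which each history $h$ has the children $h\to y$ for $y\in\sigma(h)$, and label each node by its last fact. This is a justification whose branches are exactly the $\sigma$-branches from $x$.

Conversely, let $J$ be a justification for $x$. At every node, retain one child for each label that occurs among its children. A node of the resulting tree is identified by the sequence $h$ of labels leading to it. For such a history $h$, let $\sigma(h)$ be the set of labels of the node's children, and define $\sigma$ arbitrarily on other histories. Every $\sigma$-branch from $x$ then lies in $B(J)$. The two constructions give
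$$\operatorname{SV}(x,I)=\mathbf t\iff\text{player 0 forces $W_I$ from $x$}.\tag{1}$$

The equation $\tau(h)={\sim}\sigma({\sim}h)$ is a bijection between the strategies $\sigma$ of player 0 and the strategies $\tau$ of player 1. Under it, the $\tau$-branches from $x$ are the negations of the $\sigma$-branches from ${\sim}x$. As $\mathcal B$ respects negation, $I(\mathcal B(\mathbf b))\ne\mathbf f$ holds exactly when ${\sim}\mathbf b\notin W_I$. The same two constructions, applied to ${\sim}x$, therefore give
$$\operatorname{SV}({\sim}x,I)\ne\mathbf f\iff\text{player 1 forces the complement of $W_I$ from $x$}.\tag{2}$$

The right-hand sides of (1) and (2) cannot both hold. Indeed, by Lemma 5.1(1), any two opposing strategies $\sigma$ and $\tau$ share a branch: extend the current history $h$ by an element of $\sigma(h)\cap\tau(h)$, and repeat. Hence $W_I$ is determined at $x$ exactly when
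$$\operatorname{SV}(x,I)=\mathbf t\iff\operatorname{SV}({\sim}x,I)=\mathbf f.$$
There are only three truth values, so this equivalence holds for both $x$ and ${\sim}x$ exactly when $\operatorname{SV}({\sim}x,I)={\sim}\operatorname{SV}(x,I)$. ∎

For the induction on colours, we allow a game to be decided early.

**Definition 5.4.** A *marking* $c$ gives each history either a colour in $\mathbb N$ or one of two *flags* $\mathsf{win}_0,\mathsf{win}_1$, and gives each finite branch a flag. It uses only finitely many colours.

Let $\mathbf b$ be a branch that begins with the history $h$. If $\mathbf b$ has a flagged prefix strictly longer than $h$ (possibly $\mathbf b$ itself), the first such flag names the *winner of $\mathbf b$ from $h$*. Otherwise the winner is $d\bmod 2$, where $d$ is the largest colour occurring infinitely often on the prefixes of $\mathbf b$. Player $i$ *wins $c$ from $h$* if $i$ forces, from $h$, the set of branches whose winner from $h$ is $i$.

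Moving the starting point from $h$ to a longer history $g$ on $\mathbf b$ does not change the winner of $\mathbf b$, provided no flag occurs after $h$ up to and including $g$.

**Lemma 5.5.** *For every marking $c$ and every history $h$, one of the players wins $c$ from $h$.*

*Proof.* We use induction on the number of colours. If there are none, the next fact decides the winner, and we apply Lemma 5.1(2) with $S=\{y\mid c(h\to y)=\mathsf{win}_0\}$.

Otherwise let $d$ be the largest colour, $i=d\bmod2$ and $j=1-i$. Let $H$ be the set of histories from which $j$ wins $c$. We must show that $i$ wins $c$ from every $h\notin H$. Obtain $c'$ from $c$ by replacing some colours with *new* flags:

- every coloured history in $H$ gets $\mathsf{win}_j$;
- every history of colour $d$ outside $H$ gets $\mathsf{win}_i$.

We call the flags of $c$ *old*. The marking $c'$ uses fewer colours than $c$.

Suppose that $j$ wins $c'$ from $h$. Let $j$ follow a winning strategy until the first $c'$-flag after $h$, which must be $\mathsf{win}_j$. If that flag is old, $j$ has won under $c$. If it is new, the current history lies in $H$, and $j$ switches to a strategy that wins $c$ from there. If no flag appears, $c$ and $c'$ agree along the branch after $h$. In all cases $j$ wins under $c$, so $h\in H$.

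By the induction hypothesis, $i$ therefore has, for each $h\notin H$, a strategy $\sigma_h$ that wins $c'$ from $h$. Starting from such an $h$, let $i$ follow $\sigma_h$ until the first $c'$-flag after $h$, which must be $\mathsf{win}_i$. If that flag is old, $i$ has won under $c$ and continues arbitrarily. If it is new, it sits at a history $g\notin H$ with $c(g)=d$, and $i$ restarts the procedure with $\sigma_g$.

A branch with infinitely many restarts meets no old flag after $h$ and has colour $d$ infinitely often, so $i$ wins it under $c$. On any other branch, let $g$ be the last starting point. Either the first $c'$-flag after $g$ is an old $\mathsf{win}_i$, or the branch is a $\sigma_g$-branch from $g$ along which $c$ and $c'$ agree after $g$. Again $i$ wins under $c$. ∎

## 6 Consistency of Parity and Borel Systems

We now prove Theorem 3.5. Fix a complementary system whose evaluation respects negation, an interpretation $I$ and a fact $x\in\mathbb F_d$. By Proposition 5.3, it suffices to show that $W_I$ is determined at $x$.

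*Proof of Theorem 3.5(a).* Extend the colouring of Definition 3.3 to a marking by giving $\mathsf{win}_0$ to the finite branches in $W_I$ and $\mathsf{win}_1$ to all other finite branches. A branch starting in $x$ then has winner 0 exactly when it lies in $W_I$. Apply Lemma 5.5. ∎

Part (b) rests on the following result. A *pruned tree* on a set $E$ is a non-empty, prefix-closed set $T$ of finite sequences over $E$ in which every member has a proper extension. Its *plays* are the infinite sequences all of whose finite prefixes lie in $T$. They form a subspace $[T]$ of the product $E^{\mathbb N}$ of discrete spaces.

**Theorem 6.1 (Martin [6]; see [5, Theorem 20.5]).** *Let $T$ be a pruned tree on any set, and let $X\subseteq[T]$ be Borel. Two players alternately choose the entries of a play. The first wins if the play lies in $X$, and the second wins otherwise. Then one of them has a winning strategy.*

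*Proof of Theorem 3.5(b).* For this proof only, put $\mathbb{JF}(y)=\{\{y\}\}$ for open $y$. Consider the game with plays $A_0,x_1,A_1,x_2,\dots$, where $x_0=x$, the first player picks $A_n\in\mathbb{JF}(x_n)$, and the second picks $x_{n+1}\in A_n$. The *branch of a play* is $x_0\to x_1\to\cdots$, cut off after its first open fact if it has one.

Let $X$ be the set of plays whose branch lies in $W_I$. The members of $X$ with a finite branch form an open set. The plays with an infinite branch form a closed set, on which the branch depends continuously on the play. Hence $X$ is Borel, and Theorem 6.1 gives one player a winning strategy. We convert it into a strategy in the sense of Definition 5.2, with arbitrary values on the histories that are not reached.

Suppose the first player wins. Given the replies $x_1,\dots,x_n$, the winning strategy determines $A_0,\dots,A_n$ in turn. Put $\sigma(x_0\to\dots\to x_n)=A_n$. Every $\sigma$-branch from $x$ is the branch of a play that obeys the winning strategy. So player 0 forces $W_I$.

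Suppose the second player wins. We define $\tau$ recursively, together with a partial play $\pi(h)$ that obeys the winning strategy and has $h$ as its sequence of facts $x_0,\dots,x_n$. Let $\pi(x)$ be empty. Given $\pi(h)$ for a history $h$ ending in $y$, the winning replies at $\pi(h)$ to the moves $A\in\mathbb{JF}(y)$ form a selection function $s$ for $y$. By (C1), we can choose $\tau(h)\in M_1(y)$ with $\tau(h)\subseteq\operatorname{Im}(s)$. For each $z\in\tau(h)$, choose $A$ with $s(A)=z$, and let $\pi(h\to z)$ be $\pi(h)$ followed by $A,z$.

Along a $\tau$-branch $\mathbf b$ from $x$, these partial plays extend one another. Since all moves after an open fact are forced, they determine a play with branch $\mathbf b$ that obeys the winning strategy. So $\mathbf b\notin W_I$, and player 1 forces the complement of $W_I$. ∎

A result as strong as Martin's cannot be avoided in part (b), because every Gale–Stewart game arises from a justification system.

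**Proposition 6.2.** *Let $E\neq\emptyset$ and $X\subseteq E^{\mathbb N}$. There is a complementary system, with an evaluation that respects negation, whose consistency implies that one player has a winning strategy in the alternating game on $E$ with winning set $X$. If $X$ is Borel, so is the system.*

*Proof.* Take defined facts $q_w$ and ${\sim}q_w$ for all finite words $w$ over $E$, and put $C_w=\{q_{we}\mid e\in E\}$.

- For $w$ of even length, the cases of $q_w$ are the singleton subsets of $C_w$, and the only case of ${\sim}q_w$ is ${\sim}C_w$.
- For $w$ of odd length, the only case of $q_w$ is $C_w$, and the cases of ${\sim}q_w$ are the singleton subsets of ${\sim}C_w$.

This frame is complementary for the same reason as the frame in Section 4.

For $a\in E^{\mathbb N}$, let $\mathbf b_a=q_\varepsilon\to q_{a_0}\to q_{a_0a_1}\to\cdots$. Give $\mathbf b_a$ the value $\mathbf t$ if $a\in X$ and $\mathbf f$ otherwise. Give ${\sim}\mathbf b_a$ the opposite value, and all remaining branches the value $\mathbf u$. The maps $a\mapsto\mathbf b_a$ and $a\mapsto{\sim}\mathbf b_a$ are homeomorphisms onto closed sets, so the system is Borel if $X$ is.

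From $q_\varepsilon$, a strategy of player 0 picks the next letter after words of even length and allows every letter after words of odd length. A strategy of player 1 does the reverse. These are the strategies of the game on $E$, so Proposition 5.3 gives the claim. ∎

## 7 Conclusion

Complementarity and respect for negation do not guarantee tree-like consistency. Under these two hypotheses, consistency is equivalent to the determinacy of the sets of true branches. It can fail on a frame with three rules. It holds for parity systems by an elementary induction, and for Borel systems by Martin's theorem. In particular, the four standard semantics are unaffected.

The consequences drawn in the conclusion of [7] also need revision. One of them is that the *flattening* of a system is complementary. The flattening has a rule $x\leftarrow\{\mathcal B(\mathbf b)\mid\mathbf b\in B(J)\}$ for each justification $J$ for $x$ (see [9]). In the flattening of our counterexample, every case of $p$ and of ${\sim}p$ contains $\mathbf f$, so the selection function with constant value $\mathbf f$ violates (C1). The other consequence, that graph-like consistency is equivalent to graph-reducibility, was deduced from tree-like consistency. That deduction remains available under the hypotheses of Theorem 3.5.

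## References

[1] M. Denecker (1993): *Knowledge representation and reasoning in incomplete logic programming*. Ph.D. thesis, K.U.Leuven.

[2] M. Denecker, G. Brewka & H. Strass (2015): *A Formal Theory of Justifications*. LPNMR 2015, LNCS 9345, pp. 250–264.

[3] E. A. Emerson & C. S. Jutla (1991): *Tree automata, mu-calculus and determinacy*. FOCS 1991, pp. 368–377.

[4] D. Gale & F. M. Stewart (1953): *Infinite games with perfect information*. Contributions to the Theory of Games II, Annals of Mathematics Studies 28, pp. 245–266.

[5] A. S. Kechris (1995): *Classical Descriptive Set Theory*. Graduate Texts in Mathematics 156, Springer.

[6] D. A. Martin (1975): *Borel determinacy*. Annals of Mathematics 102(2), pp. 363–371.

[7] S. Marynissen & B. Bogaerts (2022): *Tree-Like Justification Systems are Consistent*. ICLP 2022, arXiv:2208.03089.

[8] S. Marynissen, B. Bogaerts & M. Denecker (2020): *Exploiting Game Theory for Analysing Justifications*. Theory and Practice of Logic Programming 20(6), pp. 880–894, arXiv:2008.01609.

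[9] S. Marynissen, J. Heyninck, B. Bogaerts & M. Denecker (2022): *On Nested Justification Systems (full version)*. arXiv:2205.04541.

[10] S. Marynissen, N. Passchyn, B. Bogaerts & M. Denecker (2018): *Consistency in Justification Theory*. NMR 2018, pp. 41–52.

[11] R. McNaughton (1993): *Infinite games played on finite graphs*. Annals of Pure and Applied Logic 65(2), pp. 149–184.

[12] W. Zielonka (1998): *Infinite games on finitely coloured graphs with applications to automata on infinite trees*. Theoretical Computer Science 200(1–2), pp. 135–183.
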